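# A SQUARE-ROOT LAW FOR NONPARAMETRIC DECONVOLUTION AT A BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density $f$ on $[0,\infty)$, and of its derivatives, at the endpoint 0 from $n$ observations contaminated by an additive error $\epsilon$. We assume that $e^xf(x)$ and its first $k$ derivatives have bounded variation. Let $q$ be the density of $\epsilon$ plus an independent standard exponential variable, let $\Omega(T)$ be the energy of $\sqrt q$ at frequencies above $T$, and let $T_n$ solve $n\Omega(T)=T^{2k}$. For $k=1,2$ and every error distribution, the minimax root mean squared error for $f(0)$ is $T_n^{-k}$ up to a factor $n^{o(1)}$. This can fail for $k\ge3$. Under a two-sided doubling condition on $\Omega$, the minimax error for $f^{(l)}(0)$, $l<k$, has exact order $T_n^{-(k-l)}$ for every $k$. The rates $n^{-(k-l)/(2k+2s)}$ hold for all $l<k$ if and only if $\Omega(T)\asymp T^{-2s}$. In particular, the classical rate for ordinary smooth errors need not be optimal at a boundary. Finally, if the error distribution is unknown but has an exponential moment, a sample of $n$ errors suffices to attain the known-error minimax rate for $f(0)$.

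*Key words and phrases:* Deconvolution, boundary effects, minimax rates, Hellinger distance, arbitrary error distribution.

## 1. Introduction

In the deconvolution problem one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$, where $\epsilon$ is independent of $X$ and has distribution $G$. The aim is to recover the density $f$ of $X$. The difficulty is usually measured by the decay of the characteristic function $\phi_\epsilon$. Suppose that the error is ordinary smooth, $|\phi_\epsilon(t)|\asymp(1+|t|)^{-\beta}$, and that $f$ has $k$ derivatives on the whole line. Under mild further conditions, the best root mean squared error for $f^{(l)}(x)$ is then of order

$$n^{-(k-l)/(2k+2\beta+1)};\tag{1.1}$$

see Carroll and Hall (1988) and Fan (1991). Characteristic functions with zeros have been treated by Hall and Meister (2007), Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). Mabon (2017) studied the integrated risk on the half-line.

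Zhang and Karunamuni (2000) drew attention to the case where $f$ is supported on $[0,\infty)$ and is wanted at or near 0. Their motivation was line transect sampling, in which the estimated abundance of a population is proportional to the estimate of $f(0)$ and the distances are recorded with error. They proposed a boundary corrected kernel estimator, stated the rate (1.1) for it, and argued in their Remark 4 that Fan's lower bound makes this rate optimal. Boundary kernels for the same problem were constructed by Zhang and Karunamuni (2009).

We ask how well $f(0)$ can actually be estimated, and which feature of the error decides this. Let $G$ be any probability distribution, and put

$$q(y)=\int_{(-\infty,y]}e^{-(y-z)}G(dz),\qquad v=\sqrt q,\qquad \Omega(T)=\frac1{2\pi}\int_{|t|>T}|\hat v(t)|^2dt,\tag{1.2}$$

where $\hat v$ is the Fourier transform of $v\in L^2$. Let $T_n$ be the unique solution of

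$$n\,\Omega(T_n)=T_n^{2k}.\tag{1.3}$$

If $\Omega$ were formed from $q$ instead of $\sqrt q$, then for ordinary smooth errors $T_n^{-(k-l)}$ would be the classical rate (1.1). We show that the square root gives the correct answer. Over the smoothness class of Assumption 1 below, we prove the following.

1. Under a two-sided doubling condition on $\Omega$, the minimax rate for $f^{(l)}$, $l<k$, is $T_n^{-(k-l)}$ throughout the boundary region (Theorem 1).
2. For every $G$, the minimax rates at 0 are $n^{-(k-l)/(2k+2s)}$ for all $l<k$ if and only if $\Omega(T)\asymp T^{-2s}$ (Theorem 2).
3. For $k\le2$ and every $G$, the minimax rate for $f(0)$ is $T_n^{-k}n^{o(1)}$. The restriction $k\le2$ is sharp (Theorem 3).
4. One estimator, using a sample of $n$ errors in place of $G$, attains the minimax rate for $f(0)$ under each $G$ that has an exponential moment (Theorem 4).

The error need not have a density, and $\phi_\epsilon$ may vanish. For example, the Laplace law and the gamma law of shape 2 have the same $|\phi_\epsilon|$, but for $k=2$ their rates for $f(0)$ are $n^{-2/9}$ and $n^{-2/7}$. For normal errors, Theorem 3 says only that the rate is slower than every power of $n$, while Theorem 4 still gives a rate-optimal estimator.

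Several ingredients have a history. Donoho and Liu (1991) expressed the minimax risk of a linear functional through a Hellinger modulus of continuity, an infinite-dimensional extremal problem that has to be solved for each model. Our first three theorems evaluate it for the present one. The gain in variance where the observed density is small was exploited by Patschkowski and Rohde (2016) and, in inverse problems, by Ray and Schmidt-Hieber (2016). Goldenshluger and Tsybakov (2004) used the edge of a bounded error distribution to locate an unknown endpoint. We know of no earlier characterization of the boundary rates for general errors.

Section 2 constructs the estimator and Section 3 gives its asymptotic properties. Section 4 chooses the bandwidth for an arbitrary error distribution. Section 5 treats unknown $G$, and Section 6 contains examples.

## 2. The estimator

Fix an integer $k\ge1$ and a number $L>1$. For a function $w$ on $[0,\infty)$ write $p(x)=e^xw(x)$ and

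$$|w|_k=\sum_{j=0}^k\{|p^{(j)}(0)|+\mathrm{TV}(p^{(j)})\}.$$

Here TV is total variation on $[0,\infty)$, the functions $p,\dots,p^{(k-1)}$ are absolutely continuous, and $p^{(k)}$ is right-continuous.

ASSUMPTION 1. $f$ belongs to the class $\mathcal F$ of probability densities on $[0,\infty)$ with $|f|_k\le L$.

The class contains $f_0(x)=e^{-x}1\{x\ge0\}$ and, for large $L$, the half normal density. Any other weight $e^{ax}$ is obtained by a change of scale. For $0\le l<k$ and known $G$, let

$$R_{n,l}(x)=\inf_{\hat\theta}\sup_{f\in\mathcal F}\{E(\hat\theta-f^{(l)}(x))^2\}^{1/2},\qquad R_{n,l}=R_{n,l}(0).$$

Constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $k,L,G$ and on fixed auxiliary parameters. They do not depend on $n$, $f$ or the bandwidths, nor on the parameters $\lambda,\Lambda$ below until these have been fixed.

We have $q=f_0*G\le1$, and the density $f_Y=f*G$ of $Y$ satisfies $f_Y\le Lq$. The basic property of $q$ is

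$$q(y-x)\le e^xq(y),\qquad x\ge0.\tag{2.1}$$

Let $\mathcal H$ be the real Hilbert space of functions $z$ that vanish where $q=0$ and have $\|z\|^2=\int z^2/q<\infty$. We set $0/0=0$ and write $\|\cdot\|_2$ for the unweighted norm. By (2.1), the shift $\tau_xz=z(\cdot-x)$, $x\ge0$, has norm at most $e^{x/2}$ on $\mathcal H$.

For $0<h\le1/2$, let $J_h$ be convolution with the exponential density of mean $h$. Put $H_h=1-J_h$ and $J=J_{1/2}$. These operators commute and are uniformly bounded on $\mathcal H$ and on $L^2$. Also $J_hq\le2q$ and $J_hv\le2v$. Their transposes, $\check J_hK(y)=\int_0^\infty K(y+hu)e^{-u}du$ and $\check H_h=1-\check J_h$, are uniformly bounded on $L^2(q\,dy)$ by Jensen's inequality. Write $D$ for differentiation. Since $J_h$ has Laplace transform $(1+hs)^{-1}$,

$$H_h=hDJ_h,\qquad tJ_tH_h=hJ_hH_t,\qquad JH_h=2hJ_h(1-J),\tag{2.2}$$

$$H_t=H_h\Big(H_t+\frac thJ_t\Big),\qquad J_t=J_h\Big(J_t+\frac htH_t\Big).\tag{2.3}$$

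We next expand $w$ at the boundary. With $g=w+w'=e^{-x}p'$ we have $w=\{w(0)\delta_0+g\}*f_0$. Moreover $g=J\{\frac12g(0)\delta_0+g+\frac12g'\}$, where the derivative is taken on $(0,\infty)$, as a measure if necessary. Using this identity $k$ times gives

$$w=\sum_{j=0}^{k-1}c_jJ^jf_0+J^k(\mu*f_0),\qquad [w]:=\sum_j|c_j|+\int e^x|\mu|(dx)\le C|w|_k,\tag{2.4}$$

for a signed measure $\mu$ on $[0,\infty)$. Conversely, differentiation shows that any function of this form has $|w|_k\le C[w]$. As $x\downarrow0$ we have $J^jf_0(x)\sim(2x)^j/j!$, and the $l$-th derivative of the last term is $O([w]x^{k-l})$. Hence $c_0=w(0)$, and for $l<k$ the vectors $(c_0,\dots,c_l)$ and $(w(0),\dots,w^{(l)}(0))$ are fixed linear functions of each other.

Fix an integer $m\ge1$, to be chosen later, and define

$$\chi(h)=\|H_h^mq\|,\qquad z_j=z_j(h)=J_h^j(1-J)^jH_h^{m+k-j}q,\quad 0\le j\le k.$$

Then $\|z_j\|\le C\chi(h)$. By (2.2) and (2.4), applied to $w=f$,

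$$H_h^{m+k}f_Y=\sum_{j<k}c_j(2h)^jz_j+(2h)^k\mu*z_k.$$

For $\psi\in\mathcal H$, the statistic $S_h(\psi)=n^{-1}\sum_{i=1}^n\{\check H_h^{m+k}(\psi/q)\}(Y_i)$ has mean $\langle H_h^{m+k}f_Y,\psi\rangle$. Therefore

$$ES_h(\psi)=\sum_{j<k}c_j(2h)^j\langle z_j,\psi\rangle+O(h^k\chi(h)\|\psi\|),\qquad \operatorname{Var}S_h(\psi)\le\frac{C\|\psi\|^2}{n}.\tag{2.5}$$

To separate the coefficients $c_j$ we use $k$ bandwidths $h_0<\dots<h_{k-1}$, in the manner of Richardson extrapolation. Put $\psi_i=z_i(h_i)/\|z_i(h_i)\|^2$ and $B_{ij}=(2h_i)^j\langle z_j(h_i),\psi_i\rangle$. The estimator is

$$\hat f^{(l)}(x)=\sum_{j<k}\hat c_j(J^jf_0)^{(l)}(x),\qquad\text{where}\quad\sum_{j<k}B_{ij}\hat c_j=S_{h_i}(\psi_i),\quad 0\le i<k.\tag{2.6}$$

When $k\le2$ one bandwidth is enough. Let $z^\perp=z_0$ if $k=1$, and let $z^\perp$ be the component of $z_0$ orthogonal to $z_1$ if $k=2$. We then use

$$\bar f(0)=S_h(z^\perp)/\|z^\perp\|^2.\tag{2.7}$$

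*Remark 1.* Removing the boundary bias through a linear system follows Zhang and Karunamuni (2000). Here, however, there is no division by $\phi_\epsilon$: the functions $z_j/q$ are smoothed higher order scores of $q$. We do not use the results of that paper, whose expansion (2.1) omits, for $l\ge1$, the terms produced by the jump of $f$ at 0.

## 3. Asymptotic results

Define the continuous nondecreasing function $\omega\le1$ by

$$\omega(h)^2=\frac1{2\pi}\int\min(1,|ht|)^{2m}|\hat v(t)|^2dt=2m\int_0^1u^{2m-1}\Omega(u/h)\,du,\qquad h>0.\tag{3.1}$$

Splitting the first integral at $|t|=1/(\lambda h)$ gives

$$\Omega(1/h)\le\omega(h)^2\le\Omega(1/(\lambda h))+\lambda^{-2m}\omega(\lambda h)^2,\qquad\lambda\ge1.\tag{3.2}$$

With $\Delta_t=1-\tau_t$, Plancherel's identity gives

$$\omega(h)^2\asymp h^{-1}\int_0^h\|\Delta_t^mv\|_2^2\,dt.\tag{3.3}$$

The first lemma explains the square root. In general the square root of a smooth nonnegative function need not be smooth (Glaeser (1963)), and the proof depends on (2.1). It uses pointwise interpolation by maximal functions, as in Maz'ya and Shaposhnikova (1999).

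LEMMA 1. *For every $G$ and $m$, and for $0<h\le1/2$, we have $\chi(h)\asymp\omega(h)$ and $\omega(h)\le Ch^{1/2}$. Moreover, there is $\delta_*>0$ such that*

$$\int_{U_h}q\le C\chi(h)^2,\qquad U_h=\{y:q(y-h)\le\delta_*q(y)\}.\tag{3.4}$$

PROOF. Both $\omega(h)$ and $\chi(h)\ge\|H_h^mq\|_2$ are at least $ch^m$, by Plancherel's identity. So terms of order $h^m$ can be absorbed.

Let $P=1-(1-J_h^m)^m$. As a polynomial in $J_h$, $P$ is divisible by $J_h^m$. By (2.2), each of $1-P$ and $h^mD^mP$ is therefore $H_h^m$ times a fixed polynomial in $J_h$. Let $\mathcal M\rho(y)=\sup_{d>0}d^{-1}\int_{y-d}^y|\rho|$. This maximal operator is bounded on $L^2$, and $|\rho|\le\mathcal M\rho$ almost everywhere. We use the standard inequality, for an interval $I$ of length $d$,

$$\sup_I|g^{(j)}|\le C\Big(d^{-j}\sup_I|g|+d^{m-j-1}\int_I|g^{(m)}|\Big),\qquad0\le j<m.\tag{3.5}$$

It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $m$. All functions below vanish almost everywhere on $\{q=0\}$, so we consider only points with $q(y)>0$.

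*Upper bound for $\chi$.* Take $g=Pv$. Then $|g|\le Cv$ and $\|v-g\|_2+h^m\|g^{(m)}\|_2\le C\omega(h)$. Put $a=\mathcal Mg^{(m)}+v$ and apply (3.5) on $[y-d,y]$ with $d=\{v(y)/a(y)\}^{1/m}\le1$. On this interval $|g|\le Cv(y)$ by (2.1). Hence, almost everywhere,

$$|g^{(j)}|\le Cv^{1-j/m}a^{j/m},\qquad0\le j\le m.$$

Leibniz's rule gives $|(g^2)^{(m)}|\le Cva$. Also $|q-g^2|\le Cv|v-g|$. Since $H_h^mq=H_h^m(q-g^2)+h^mJ_h^m(g^2)^{(m)}$, we obtain

$$\chi(h)\le C(\|v-g\|_2+h^m\|a\|_2)\le C\omega(h).$$

*Upper bound for $\omega$.* Now take $g=Pq$, so that $|g|\le C_0q$, and put

$$\rho=\frac{|q-g|+h^m|g^{(m)}|}{v},\qquad a=\mathcal M\rho+h^mv.$$

Then $\|\rho\|_2+\|a\|_2\le C\chi(h)$. Fix $y$ with $\rho(y)\le\mathcal M\rho(y)$, and write $\eta=a(y)/v(y)$.

Suppose first that $\eta\le\eta_0$, a small constant. Then $d=h\eta^{-1/m}$ lies in $[mh,1]$. By (2.1), $\int_{y-u}^y|g^{(m)}|\le Cuh^{-m}\eta q(y)$ for $0<u\le1$. Applying (3.5) on $[y-d,y]$, we find on $I_0=[y-mh,y]$ that

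$$\sup_{I_0}|g^{(j)}|\le Ch^{-j}\eta^{j/m}q(y)\quad(j<m),\qquad\int_{I_0}|g^{(m)}|\le Ch^{1-m}\eta q(y).$$

In particular $\int_{I_0}|g'|\le C\eta^{1/m}q(y)$. Since $|g(y)-q(y)|\le\eta q(y)$, a small $\eta_0$ ensures

$$g\ge q(y)/2\quad\text{on }I_0.\tag{3.6}$$

The derivative $(\sqrt g)^{(m)}$ is a linear combination of terms $g^{1/2-r}g^{(j_1)}\cdots g^{(j_r)}$ with $j_i\ge1$ and $\sum j_i=m$. Thus $\int_{I_0}|(\sqrt g)^{(m)}|\le Ch^{1-m}a(y)$, and so $|\Delta_t^m\sqrt g(y)|\le Ca(y)$ for $t\le h$. As $|v-\sqrt g|\le\rho$ on $I_0$,

$$|\Delta_t^mv(y)|\le C\Big\{a(y)+\sum_{i=0}^m\rho(y-it)\Big\}.$$

If $\eta>\eta_0$ the same bound holds, because then $|\Delta_t^mv(y)|\le Cv(y)\le Ca(y)$ by (2.1). Now (3.3) gives $\omega(h)\le C\chi(h)$.

Take $\delta_*=1/(4C_0)$. For $y\in U_h$, (3.6) fails at $y-h$. Hence $v\le a/\eta_0$ almost everywhere on $U_h$, which proves (3.4). Finally, $|H_hq|\le3q$ and $Dq=G-q$. Therefore $\|H_hq\|^2\le3\int|H_hq|\le6h$, and $\chi(h)\le Ch^{1/2}$. ∎

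Fix $A\ge1$ and $0\le\alpha\le\gamma<m$. Borrowing the notion of Pólya peaks from function theory (see Drasin and Shea (1972)), we call $h$ a *peak* if

$$\omega(\lambda h)\le A\max(\lambda^\alpha,\lambda^\gamma)\,\omega(h)\quad\text{for all }\lambda>0.\tag{3.7}$$

LEMMA 2. *Let $h$ be a sufficiently small peak.*

(a) $\|z_0\|\ge c\chi(h)$.

(b) *If $\alpha>0$, then $\|z_j\|\ge c\chi(h)$ for all $j<k$.*

(c) *If $\alpha>0$ and $k=2$, then $\|z^\perp\|\ge c\chi(h)$.*

PROOF. (a) Put $z=H_h^mq$ and $t=\lambda h\le1/2$, where $\lambda>1$. Write

$$1=\{1-(1-H_t^k)^m\}+(1-H_t^k)^m.$$

The first term is divisible by $H_t^k=H_h^k(H_t+\lambda J_t)^k$. The second is divisible by $J_t^m$, and $J_t^mz=\lambda^{-m}J_h^mH_t^mq$ by (2.2). Apply the identity to $z$. By Lemma 1 and (3.7),

$$\chi(h)\le C\lambda^k\|z_0\|+C\lambda^{\gamma-m}\chi(h).$$

A large fixed $\lambda$ proves (a).

(b) Take $t=h/\lambda$ and apply $1=\{1-(1-J_t^k)^m\}+(1-J_t^k)^m$ to $z_0$. The two terms are divisible by $J_t^k=J_h^k(J_t+\lambda H_t)^k$ and by $H_t^m$, respectively. Hence

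$$\|z_0\|\le C\lambda^k\|J_h^kH_h^kz\|+C\lambda^{-\alpha}\chi(h).$$

By (a), a large fixed $\lambda$ gives $\|J_h^kH_h^kz\|\ge c\chi(h)$. It follows that $\|J_h^jH_h^{k-j}z\|\ge c\chi(h)$ for each $j$. For $j<k$, the vector $J_h^jH_h^{k-j}z$ differs from $z_j$ by $O(h\chi(h))$, because $JH_h$ has norm $O(h)$.

(c) We must bound $\|z_0-\theta z_1\|$ from below for all real $\theta$. Since $\|z_0\|\asymp\|z_1\|\asymp\chi(h)$, it suffices to treat $\theta_0\le|\theta|\le\theta_1$ for suitable positive constants $\theta_0,\theta_1$. Put $\zeta=J_hH_hz$ and $\psi=h\zeta'-\theta\zeta$. Then $|\zeta|\le Cq$, $\|\zeta\|\asymp\chi(h)$, and $\psi=z_0-\theta z_1+O(h\chi(h))$ in $\mathcal H$. So it is enough to prove $\|\zeta\|\le C\|\psi\|$.

For $\theta<0$ this follows from $\zeta=|\theta|^{-1}J_{h/|\theta|}\psi$. For $\theta>0$ and $\lambda h\le1/2$, use

$$\zeta(y)=e^{-\theta\lambda}\zeta(y+\lambda h)-\int_0^\lambda e^{-\theta u}\psi(y+uh)\,du.$$

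Let $V=\{y:q(y+\lambda h)\le e^{\theta\lambda}q(y)\}$. On $V$ we have $q(y+uh)\le2e^{\theta\lambda}q(y)$ for $0\le u\le\lambda$, by (2.1). Thus

$$\|\zeta1_V\|\le e^{-\theta\lambda/2}\|\zeta\|+C_\lambda\|\psi\|.$$

If $\lambda$ is large and $y\notin V$, then $y+\lambda h\in U_{\lambda h}$. By (3.4) and (3.7),

$$\|\zeta1_{V^c}\|^2\le C\int_{V^c}q\le Ce^{-\theta\lambda}\int_{U_{\lambda h}}q\le Ce^{-\theta_0\lambda}\lambda^{2\gamma}\|\zeta\|^2.$$

A large fixed $\lambda$ completes the proof. ∎

LEMMA 3. *Let $\alpha>0$, and put $e_n(h)=h^k+\{\sqrt n\,\omega(h)\}^{-1}$. The following bounds on the root mean squared error hold uniformly over $\mathcal F$.*

(a) *There is $\Lambda>1$ with the following property. If $h_0,\dots,h_{k-1}$ are sufficiently small peaks with $h_{i+1}\ge\Lambda h_i$, and $x_0$ is fixed, then (2.6) has error at most $C(h_{k-1}/h_0)^{k^2}h_0^{-l}e_n(h_0)$ for $0\le x\le x_0h_0$.*

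(b) *If $k\le2$ and $h$ is a sufficiently small peak, then (2.7) has error at most $Ce_n(h)$.*

PROOF. Part (b) follows from (2.5) and Lemmas 1 and 2.

For (a), Lemma 2 gives $|B_{ij}|\le Ch_i^j$, while $B_{ii}=(2h_i)^i$. For a permutation $\pi$ other than the identity,

$$\prod_ih_i^{\pi(i)-i}=\prod_{r=1}^{k-1}(h_r/h_{r-1})^{\sum_{i\ge r}(\pi(i)-i)}\le\Lambda^{-1},$$

because the exponents are nonpositive integers and are not all zero. Hence $\det B\ge\frac12\prod_i(2h_i)^i$ for large $\Lambda$.

Put $\varrho=h_{k-1}/h_0$. The matrix $(B_{ij}h_0^{-j})$ has entries $O(\varrho^k)$ and determinant at least $1/2$, so its inverse has entries $O(\varrho^{k(k-1)})$. By (2.5), $S_{h_i}(\psi_i)-\sum_jB_{ij}c_j$ has root mean square at most $Ce_n(h_i)\le C\varrho^ke_n(h_0)$. Thus $\hat c_j$ has error at most $C\varrho^{k^2}h_0^{-j}e_n(h_0)$. The behaviour near 0 of the terms in (2.4) now gives (a). ∎

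LEMMA 4. *For every $G$ and $m$ there is $x_1>0$ such that, for $0<b\le1/2$ and $0\le x\le x_1b$,*

$$R_{n,l}(x)\ge c\,b^{-l}\min\big[b^k,\{\sqrt n\,\omega(b)\}^{-1}\big].$$

PROOF. Suppose that

$$\int w=0,\qquad|w|_k\le\min(1,L-1),\qquad n\|w*G\|^2\le1.\tag{3.8}$$

Then $f_0$ and $f_0+w$ belong to $\mathcal F$, and the chi-squared divergence between the two samples is at most $e-1$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $R_{n,l}(x)\ge c|w^{(l)}(x)|$.

Take $w=aJ_b^lH_b^mf_0$. For $i\ge1$, the function $e^xJ_b^if_0(x)$ is $(1-b)^{-i}$ times a gamma distribution function of scale $b/(1-b)$. Hence $|w|_k\le Cab^{-k}$ and $|w^{(l+1)}|\le Cab^{-l-1}$. Also $\int w=0$, $w^{(l)}(0)=ab^{-l}$ and $\|w*G\|\le Ca\chi(b)$. By Lemma 1, (3.8) holds when $a$ is a small multiple of the minimum in the statement. ∎

ASSUMPTION 2. $\Omega$ is positive and, for some $\lambda_0>1$,

$$0<\liminf_{T\to\infty}\frac{\Omega(\lambda_0T)}{\Omega(T)}\le\limsup_{T\to\infty}\frac{\Omega(\lambda_0T)}{\Omega(T)}<1.$$

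By Lemma 1, $\Omega(T)=O(1/T)$ for every $G$. So Assumption 2 holds whenever $\Omega$ has the exact order of a regularly varying function.

THEOREM 1. *Under Assumptions 1 and 2, for $0\le l<k$ and fixed $x_0$,*

$$R_{n,l}(x)\asymp T_n^{-(k-l)}\quad\text{uniformly for }0\le x\le x_0/T_n.$$

*The rate is attained by (2.6) with $h_i=\Lambda^i/T_n$, for large fixed $m$ and $\Lambda$.*

PROOF. Iterating Assumption 2 gives $0<\alpha\le\gamma$ such that

$$\Omega(T/\lambda)\le C\max(\lambda^{2\alpha},\lambda^{2\gamma})\Omega(T),\qquad T\ge1,\ \lambda>0.$$

Take $m>\gamma$. By (3.1), $\omega(h)^2\asymp\Omega(1/h)$, so every small $h$ is a peak for a suitable $A$. Also $T_n\to\infty$ and $\sqrt n\,\omega(1/T_n)\asymp T_n^k$. Apply Lemma 3(a), and Lemma 4 with $b=\max(1,x_0/x_1)/T_n$. ∎

THEOREM 2. *Let Assumption 1 hold, let $G$ be arbitrary and let $0<s<\infty$. Then*

$$R_{n,l}\asymp n^{-(k-l)/(2k+2s)}\quad\text{for all }l=0,\dots,k-1$$

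*if and only if $\Omega(T)\asymp T^{-2s}$ as $T\to\infty$.*

PROOF. Sufficiency follows from Theorem 1. For necessity, take $m>s$ and $b_n=n^{-1/(2k+2s)}$. Lemma 4 with $b=\lambda b_n$ gives

$$\min\{\lambda^kb_n^k,\ b_n^{k+s}/\omega(\lambda b_n)\}\le Cb_n^k.$$

Taking $\lambda$ large and using the monotonicity of $\omega$, we get $\omega(h)\ge ch^s$ for small $h$.

Suppose that $\omega(h)/h^s$ is unbounded. Then there is a sequence $h\to0$ along which it tends to infinity and is at least its value at every larger argument. These points are peaks with $A=1$, $\alpha=0$ and $\gamma=s$. Choose $n$ with $b_n\sim\lambda h$, where $\lambda>1$. By hypothesis, there are estimators $\tilde c_j$ of $c_j$ with error $O(b_n^{k-j})$. By (2.5) and Lemma 2(a), the estimator

$$\|z_0\|^{-2}\Big\{S_h(z_0)-\sum_{j=1}^{k-1}\tilde c_j(2h)^j\langle z_j,z_0\rangle\Big\}$$

of $f(0)$ has error at most

$$C\Big\{\sum_{j=1}^kh^jb_n^{k-j}+\frac{b_n^{k+s}}{\omega(h)}\Big\}\le Cb_n^k\Big\{\frac1\lambda+\frac{\lambda^sh^s}{\omega(h)}\Big\}.$$

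For large $\lambda$ this contradicts $R_{n,0}\ge cb_n^k$. Thus $\omega(h)\asymp h^s$. Since $s<m$, (3.2) with a large $\lambda$ gives $\Omega(T)\asymp T^{-2s}$. ∎

*Remark 2.* The rates (1.1) are therefore minimax at 0 for all $l<k$ exactly when $\Omega(T)\asymp T^{-2\beta-1}$. Ordinary smoothness does not imply this; see Example 1.

The failure is not caused by our choice of class. Let $\epsilon$ be standard exponential, and assume only that $f,\dots,f^{(k)}$ are bounded. Then $f(0)=f_Y'(0+)$ and $f_Y(y)\le Cy$ for $y\ge0$. A one-sided kernel estimator of this derivative has bias $O(h^k)$ and variance $O(1/(nh^2))$. Its rate $n^{-k/(2k+2)}$ is faster than (1.1) with $\beta=1$. So the optimality assertion in Remark 4 of Zhang and Karunamuni (2000) does not hold in general.

## 4. The bandwidth for an arbitrary error distribution

Without Assumption 2, the bandwidth $1/T_n$ need not be a peak. We therefore move it to one. Let $0<\alpha<1/2$, $\alpha\le\gamma<m$ and $W(\lambda)=\max(\lambda^\alpha,\lambda^\gamma)$. For $t>0$, let $h(t)$ maximize $\omega(h)/W(h/t)$ over $h>0$. The maximum exists because $\omega(h)\le\min(1,Ch^{1/2})$. Since $W(\lambda\lambda')\le W(\lambda)W(\lambda')$, the point $h(t)$ is a peak with $A=1$. Moreover,

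$$\omega(h(t))\ge W(h(t)/t)\,\omega(t).\tag{4.1}$$

THEOREM 3. *Let Assumption 1 hold.*

(a) *If $k\le2$, then $R_{n,0}=T_n^{-k}n^{o(1)}$ for every error distribution.*

(b) *For any $k$, if $-\log\Omega(T)/\log T\to2s\in[1,\infty]$, then $R_{n,l}=n^{-(k-l)/(2k+2s)+o(1)}$ for all $l<k$.*

(c) *For each $k\ge3$ there is an error distribution such that $R_{n,0}\ge cn^{1/20}T_n^{-k}$ for infinitely many $n$.*

PROOF. *Lower bounds in* (a) *and* (b). The sequence $T_n$ is increasing. For $b=n^{-1/m}/T_n$, (3.2) gives $\omega(b)^2\le\Omega(T_n)+n^{-2}\le CT_n^{2k}/n$. By Lemma 4,

$$R_{n,l}\ge cn^{-k/m}T_n^{-(k-l)}$$

for every $G$, and $m$ is arbitrary. In case (b) we have $T_n=n^{1/(2k+2s)+o(1)}$.

*Upper bound in* (a). Take $m\ge4$, $\alpha=1/m$ and $\gamma=m/2$. If $T_n\le n^{2/m}$, then $R_{n,0}\le L\le Ln^{4/m}T_n^{-k}$. Otherwise put $t=1/T_n$ and $h=h(t)$. Then $\omega(t)\ge n^{-1/2}T_n^k\ge n^{-1/2}$.

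By (4.1) and $\omega\le1$, we have $h\le n^{1/m}t\le n^{-1/m}$. Also $Ch^{1/2}\ge\omega(h)\ge h^{1/4}n^{-1/2}$, so $h\ge cn^{-2}$. A further use of (4.1) gives $\omega(h)\ge cn^{-2/m}\omega(t)$. Lemma 3(b) now yields $R_{n,0}\le Cn^{2/m}T_n^{-k}$, and $m$ is arbitrary.

*Upper bound in* (b). This is trivial for $s=\infty$. For finite $s$, take $\alpha=1/4$, $\gamma=s+1$ and $m>\gamma$. By (3.1), $\omega(t)=t^{s+o(1)}$ as $t\to0$. For each small $\delta>0$, (4.1) gives

$$W(h(t)/t)\le C(h(t)/t)^{s-\delta}t^{-2\delta}.$$

Since $\alpha<s<\gamma$, it follows that $h(t)=t^{1+o(1)}$. Apply Lemma 3(a) to the peaks $h_i=h(n^{i\delta}/T_n)$. The error is at most $n^{O(\delta)}T_n^{-(k-l)}$, and $\delta$ is arbitrarily small.

(c) Let $g_0$ be the Cauchy density, $M_1=4$ and $M_{j+1}=e^{M_j}$. Let $G$ have density

$$g_0(y)\Big\{1+\sum_iM_i^{-1}\sin M_iy\Big\}.$$

Then $q\asymp g_0$, and every derivative of $g_0$ is $O(g_0)$. Take $M=M_j$ with $j$ large, $n=\lfloor M^{10}\rfloor$, $b=M^{-1/(2k)}$ and $m=11k$. For a small constant $a$, put

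$$\Psi=(1+D^2/M^2)J_b^2H_b^m=\{J_b^2+(Mb)^{-2}H_b^2\}H_b^m,\qquad w=ab^k\Psi f_0.$$

As in Lemma 4, $\int w=0$ and $|w|_k\le Ca$. Also $w(0)=ab^{k-2}M^{-2}\ge aM^{-5/2}$.

We bound $\|\Psi q\|$ term by term. The term $g_0$ and the terms with $i<j$ contribute $O(b^m\log^mM)=O(M^{-5})$, since $H_b^m=b^mJ_b^mD^m$. The terms with $i>j$ contribute $O(e^{-M})$. For $i=j$,

$$(1+D^2/M^2)(M^{-1}g_0\sin My)=2M^{-2}g_0'\cos My+M^{-3}g_0''\sin My.$$

Repeated integration by parts writes this as $M^{-5}(D^3g_1+g_2)$ with $|g_1|+|g_2|\le Cg_0$. The map $g\mapsto f_0*J_b^2D^3g$ has norm $O(b^{-2})$ on $\mathcal H$, so this term contributes $O(M^{-5}b^{-2})$. Hence $\|w*G\|\le CaM^{-5}$. Thus (3.8) holds, and $R_{n,0}\ge cM^{-5/2}$.

On the other hand, the Fourier transform of $q$ has modulus of order $M^{-2}$ on $[M,M+1]$. Let $v_1$ be the de la Vallée Poussin mean of $v$ that retains the frequencies $|t|\le M/8$ and removes $|t|\ge M/4$. It is uniformly bounded, and $v_1^2$ has no frequencies above $M/2$. Therefore

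$$cM^{-2}\le\|q-v_1^2\|_2\le C\|v-v_1\|_2\le C\Omega(M/8)^{1/2}.$$

Either $T_n\ge M/8$ or $T_n^{2k}\ge n\Omega(M/8)\ge cM^6$. As $k\ge3$, both cases give $T_n^k\ge cM^3$. Hence $R_{n,0}T_n^k\ge cM^{1/2}\ge cn^{1/20}$. ∎

## 5. The case of unknown $G$

The preceding estimators use fine features of $G$, such as its behaviour at a left endpoint, which are rarely known. Suppose instead that an independent sample of $n$ errors is available, as in Diggle and Hall (1993) and Neumann (1997). We choose the kernel from this sample by convex optimization. For a known model, this way of constructing estimators goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009).

Split the error sample in half. Let $q_1$ and $q_2$ be given by (1.2) for the two empirical distributions. Put $b=(\log n)^{-1/2}$, and consider kernels $K=\check H_bK_0+Z$ with $K_0$ and $Z$ bounded. For any density $\bar q$ of the form (1.2), define

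$$u_{\bar q}(K)=\int K\bar q,\qquad\sigma_{\bar q}(K)^2=\int K^2\bar q,$$

$$\mathcal B_{\bar q}(K)=\sum_{j=1}^{k-1}\Big|\int KJ^j\bar q\Big|+\sup_{x\ge0}e^{-x}\Big|\int K\tau_xJ^k\bar q\Big|,$$

$$\Gamma_{\bar q}(K_0,Z)=\mathcal B_{\bar q}(K)+\frac{\sigma_{\bar q}(K_0)}{\sqrt n}+\frac{\|K_0\|_\infty}{nb}+\frac{\|Z\|_\infty}{n^{1/4}}.$$

Let $\hat K$ come from a pair that minimizes $\Gamma_{q_1}$ to within $1/n$, subject to $u_{q_1}(K)>1/2$. By bounded approximation, the search may be restricted to step functions with rational knots and values. So the choice can be made measurably. Define

$$\tilde f(0)=\frac{n^{-1}\sum_{i=1}^n\hat K(Y_i)}{u_{q_2}(\hat K)},\tag{5.1}$$

truncated to $[0,L]$, and equal to 0 if the denominator vanishes. This estimator depends only on $k$, $L$ and the data.

LEMMA 5. *Suppose that $Ee^{a|\epsilon|}<\infty$ for some $a>0$. For large $n$ and $j<k$, there are functions $L_j$ with $\|L_j\|_\infty\le n^{1/5}$ such that every $w$ of the form (2.4) satisfies*

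$$\Big|\int L_j(w*G)-c_j\Big|\le C(\log n)^{j-k}[w].$$

PROOF. The substitution $s=2\zeta/(1-\zeta)$ maps the unit disc onto $\operatorname{Re}s>-1$. On the disc, put

$$\Phi(\zeta)=\sum_{j<k}c_j(1-\zeta)^j+(1-\zeta)^k\int e^{-sx}\mu(dx)=\sum_{i\ge0}\varphi_i\zeta^i.$$

The integral is bounded by $[w]$. Let $\Phi_N=\sum_i\kappa(i/N)\varphi_i\zeta^i$, where $N\ge2k$, and $\kappa$ is smooth, equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

This operation preserves the polynomial part of $\Phi$. On the circle $\zeta=e^{i\theta}$ it is convolution with a kernel whose $j$-th derivative is $O(N^{j+1}(1+N|\theta|)^{-k-2})$. The remaining part of $\Phi$ is $O([w]|\theta|^k)$ there. Hence

$$(-1)^j\Phi_N^{(j)}(1)/j!=c_j+O(N^{j-k}[w]).$$

For small $|\zeta|$ we have $\Phi(\zeta)=\int e^{-sy}(w*G)(y)\,dy\big/\int e^{-sy}q(y)\,dy$. Cauchy's formula on a small fixed circle $|\zeta|=\rho$ therefore writes the left side above as $\int L^0_j(w*G)$, where $L_j^0$ is real and $|L_j^0(y)|\le CN^k\rho^{-N}e^{4\rho|y|}$.

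With $N=\lfloor c\log n\rfloor$ and $c$ small, $\sigma_q(L_j^0)\le n^{1/20}$. Since $|w*G|\le C[w]q$, truncating $L_j^0$ at $n^{1/5}$ changes the integral by $O(n^{-1/10}[w])$. ∎

THEOREM 4. *Let Assumption 1 hold. For every $G$ with $Ee^{a|\epsilon|}<\infty$ for some $a>0$, there is $C=C(k,L,G)$ such that, for all large $n$,*

$$\sup_{f\in\mathcal F}\{E(\tilde f(0)-f(0))^2\}^{1/2}\le CR_{n,0}.$$

PROOF. Write $r=R_{n,0}$. Lemmas 4 and 5 give $cn^{-1/2}\le r\le Cb^2$.

*Step 1: an optimal kernel for known $G$.* Let $w$ have the form (2.4). Since $|\int w|\le\min(C[w],\|w*G\|)$, a small fixed multiple of

$$\frac{w-(\int w)Jf_0}{[w]+\sqrt n\,\|w*G\|}$$

satisfies (3.8). Thus $|w(0)|\le Cr([w]+\sqrt n\|w*G\|)$. By the Hahn–Banach theorem, the functional $(w,w*G)\mapsto w(0)$ extends, with the same bound, to all pairs $(w,z)$ with $z\in\mathcal H$. Its restriction to $\mathcal H$ is integration against a function $K_1$, and

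$$\Big|\int K_1(w*G)-c_0\Big|\le Cr[w],\qquad\sigma_q(K_1)\le C\sqrt n\,r.\tag{5.2}$$

*Step 2: a pair with small $\Gamma_q$.* By (2.3),

$$J_b^kJ^j=J^kJ_b^j\{J_b+(2b)^{-1}H_b\}^{k-j}.$$

Hence (5.2) gives

$$\int(\check J_b^kK_1)(w*G)=\sum_{j<k}d_jc_j+O(r[w]),\qquad|d_j|\le Crb^{j-k},$$

where $d_j=\int K_1J_b^kJ^jq$. Put $Z=\sum_jd_jL_j$, so that $\|Z\|_\infty\le Crn^{1/4}$. By Lemma 5, the kernel $(1-\check J_b^k)K_1+Z$ satisfies the first bound in (5.2). So it has $u_q=1+O(r)$ and $\mathcal B_q=O(r)$.

Now replace $K_1$ by $K_2=K_11\{|K_1|\le nrb\}$. By (5.2), $\int|K_1-K_2|q\le Cr/b$. The replacement changes $u_q$ by $O(r/b)=o(1)$. It changes $\mathcal B_q$ by only $O(r)$, because every term contains the factor $JH_b=2bJ_b(1-J)$. With $K_0=\sum_{i<k}\check J_b^iK_2$, we have found a pair such that

$$\Gamma_q\le Cr,\qquad u_q\to1.\tag{5.3}$$

*Step 3: comparison of $q$ and $q_1$.* Let $d=\|\sqrt{q_1}-\sqrt q\|_2$ and $\xi=1+b\sqrt n\,d$. For any pair,

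$$\sigma_{q_1}(K_0)\le\sigma_q(K_0)+d\|K_0\|_\infty\le\sqrt n\,\xi\Gamma_q.$$

By the Cauchy–Schwarz inequality and (2.1),

$$\Big|\int K_0\tau_x(q_1-q)\Big|\le e^{x/2}d\{\sigma_q(K_0)+\sigma_{q_1}(K_0)\}\le2e^{x/2}\xi^2\Gamma_q/b.$$

Also $|\int Z\tau_x(q_1-q)|\le2d\|Z\|_\infty\le C\xi\Gamma_q$. In $\mathcal B$, the factor $JH_b$ again supplies a factor $b$ for the contribution of $K_0$. Hence

$$\Gamma_{q_1}\le C\xi^2\Gamma_q,\qquad|u_{q_1}-u_q|\le C\xi^2\Gamma_q/b.\tag{5.4}$$

The same bounds hold with $q$ and $q_1$ interchanged.

All moments of $\xi$ are bounded in $n$. Indeed, $q_1(y)$ is an average of $n_1=\lfloor n/2\rfloor$ independent variables in $[0,1]$ with mean $q(y)$. For $Q(y)=(\sqrt{q_1(y)}-\sqrt{q(y)})^2$, Chernoff's inequality gives $P\{n_1Q(y)>t\}\le2e^{-t}$. Also $Q\le1$ and $EQ(y)\le2q(y)\le Ce^{-\min(a,1)|y|}$. For each $\nu\ge1$, Minkowski's inequality yields

$$(Ed^{2\nu})^{1/\nu}\le C\int\min\{n^{-1},q(y)^{1/\nu}\}\,dy\le Cn^{-1}\log n.$$

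*Step 4: the risk.* Suppose that $\xi^4r/b$ is below a small constant. By (5.4), the pair in (5.3) is feasible. The selected pair then has $\Gamma_{q_1}\le C\xi^2r$. A second use of (5.4) gives $\Gamma_q\le C\xi^4r$ and $u:=u_q(\hat K)\ge1/4$.

Condition on $q_1$, and let $N_1$ and $N_2$ be the numerator and denominator of (5.1). By (2.4), $EN_1=f(0)u+O(\Gamma_q)$, while $EN_2=u$. Both standard deviations are at most $C\sigma_q(\hat K)/\sqrt n\le C\Gamma_q$. Considering separately whether $|N_2-u|\le u/2$ or not, we get

$$|\tilde f(0)-f(0)|\le C(|N_1-f(0)u|+|N_2-u|).$$

So the conditional root mean squared error is at most $C\xi^4r$.

In the remaining case $\xi^4\ge cb/r\ge cr^{-1/2}$, and the error is at most $L\le C\xi^8r$. Since $E\xi^{16}\le C$, the theorem follows. ∎

## 6. Examples

*Example 1 (gamma errors).* Let $\epsilon$ be gamma with shape $\beta>0$ and scale 1. This error is ordinary smooth of order $\beta$. Here $v(y)$ is proportional to $y^{\beta/2}e^{-y/2}$ on $y>0$, so $|\hat v(t)|\asymp|t|^{-1-\beta/2}$ and $\Omega(T)\asymp T^{-\beta-1}$. Thus

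$$R_{n,l}\asymp n^{-(k-l)/(2k+\beta+1)}.$$

Compared with (1.1), the order of the error is halved.

*Example 2 (Laplace errors).* For the density $e^{-|y|}/2$, we have $q(y)=e^y/4$ for $y\le0$ and $q(y)=(1+2y)e^{-y}/4$ for $y>0$. The only singularity of $v$ is a jump in $v''$, so $\Omega(T)\asymp T^{-5}$. The classical rate $n^{-(k-l)/(2k+5)}$ is optimal. Yet $|\phi_\epsilon(t)|=(1+t^2)^{-1}$, exactly as in Example 1 with $\beta=2$.

*Example 3 (sums of uniform errors).* Let $\epsilon$ be a sum of $\beta$ independent uniform variables on $[0,1]$, so that $\phi_\epsilon$ has infinitely many zeros. Near 0, $v$ is $y_+^{\beta/2}$ times a smooth positive function. Its other singularities are jumps in the $\beta$-th derivative, which contribute less to $\Omega$. Again $\Omega(T)\asymp T^{-\beta-1}$, and the rate is that of Example 1.

*Example 4 (errors with an atom).* If $G$ has an atom, then $v$ has a jump. With $m=1$, (3.3) and Lemma 1 give $\omega(h)^2\asymp h$, and (3.2) gives $\Omega(T)\asymp1/T$. The error-free rate $n^{-(k-l)/(2k+1)}$ holds, whatever the rest of $G$ may be. This includes the partial contamination model in Remark 5 of Zhang and Karunamuni (2000), without their sign condition on the characteristic function.

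*Example 5 (a singular error).* Let $G$ be the Cantor distribution, for which $\phi_\epsilon$ does not tend to zero, and put $d=\log2/\log3$. By (1.2) and (2.1), up to terms of order $t^2$, the quantity $\|\Delta_tv\|_2^2$ is comparable to

$$\int\frac{G((y-t,y])^2}{G((-\infty,y])}\,dy.$$

For $2\cdot3^{-N}<t\le6\cdot3^{-N}$, the $i$-th of the $2^N$ intervals of generation $N$ contributes an amount of order $t2^{-N}/i$. Summing over $i$ gives $\omega(h)^2\asymp h^{1+d}\log(1/h)$ for $m=1$. By (3.2), $\Omega(T)\asymp T^{-1-d}\log T$. Theorem 1 then gives

$$R_{n,l}\asymp(n\log n)^{-(k-l)/(2k+1+d)}.$$
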